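# Multi-label Multiple Kernel Learning by Pooled Kernel Products: Training m SVMs for Less Than m Times the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label multiple kernel learning (ML-MKL), $m$ classes share one combination of kernels, so each candidate combination leads to $m$ SVMs on the same $n\times n$ matrix. The best known cost of solving them to high accuracy is $mn^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. That bound would be the same for $m$ unrelated kernels. We ask whether sharing the kernel makes the SVMs themselves cheaper to train. We show that, unless $\omega=2$, they can be trained with $n^{\omega}m^{1-\Omega(1)}$ arithmetic operations whenever $m$ is a fixed positive power of $n$. With the latest matrix multiplication bounds the cost is at most $n^{9/4+o(1)}m^{15/16}$ for $m\le n^2$, and the cost per class approaches $n^2$ as $m$ grows further. The labels and the conditioning of the kernel are arbitrary, and the dependence on the accuracy is logarithmic. We obtain an ML-MKL algorithm whose cost is sublinear in the number of classes. The same bounds hold for linear programs with a common constraint matrix.

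## 1 Introduction

Multiple Kernel Learning (MKL) chooses a convex combination of $s$ base kernels together with a classifier [2]. Most MKL algorithms alternate between updating the combination and training an SVM, using cutting planes [3] or gradient steps [4] for the update. When the training set carries many labels, it is common to let all the classes use one combination [1, 5]. Every update then trains $m$ SVMs.

Bucak, Jin and Jain [1] set the goal of a cost that is sublinear in $m$. They minimize the objective of the worst class and train one sampled class per iteration. Sampling alone cannot reach this goal on all inputs, because one unseen class can change the answer (Section 2). Their $m^{1/3}$ rate also sets a smoothing probability to $m^{2/3}$, which exceeds one. If every class has to be trained, a sublinear cost must come from work that the classes do together. This leads to our question: *can $m$ SVMs on one kernel matrix be trained for less than $m$ times the cost of one?*

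For the squared loss the answer is immediate, since one inverse serves all the labels. For the hinge loss each class has its own support vectors, so each class has a different matrix to invert. A line of work on interior point methods [6, 7, 8] brings the cost of a single problem down to $n^{\omega+o(1)}$, that of one inversion. We know of no better high-accuracy bound for $m$ problems than $m$ times this. For $m$ unrelated matrix products no saving in the exponent is possible [22].

We answer the question affirmatively, provided $\omega>2$. Multiplying the kernel matrix by more than $n$ vectors at once is cheaper per vector than a square product [11], an effect used for clique detection in [23]. We reorganize SVM training so that most of the work consists of such products, pooled over the classes. Merely running an iterative solver in lockstep does not suffice. For $m\le n$, even $n$ pooled conjugate gradient steps cost as much as $m$ separate inversions.

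The algorithm builds on several earlier ideas. It uses a long-step interior point scheme in the manner of Jiang, Kyng and Zöcklein [8], whose recentering theorem we invoke. It represents inverses by the block Krylov factorization of Eberly et al. [9], to which rectangular multiplication was previously applied in [10]. For larger $m$ we give a recentering method that never forms the inverse. This method adapts the dyadic proximal centers of Karmarkar, O'Carroll and Sidford [15], and its inner loop combines sliding [16, 17] with operator extrapolation [18].

We count exact operations on real numbers, including square roots, comparisons and random draws. Krylov sequences produce long numbers, so we claim neither a bit complexity bound nor a practical speed-up.

Section 2 gives the algorithm and its analysis, Section 3 compares it with the baselines, and Section 4 concludes. The proofs are in the supplementary document after the references.

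## 2 Multi-label MKL by Pooled Products (ML-MKL-PP)

We use the notation of [1]. Let $y^1,\dots,y^m\in\{-1,+1\}^n$ be the class assignments and $K^1,\dots,K^s$ the positive semidefinite kernel matrices, with entries at most $\kappa$ in absolute value. For $p$ in the simplex $\mathcal P$, let $K(p)=\sum_a p^aK^a$. The optimal regularized loss of class $k$ is

$$H_k(p)=\max_{\alpha\in[0,C]^n}\ \alpha^\top\mathbf 1-\tfrac12(\alpha\circ y^k)^\top K(p)(\alpha\circ y^k).\tag{1}$$

The two formulations of ML-MKL in [1] are

$$\min_{p\in\mathcal P}\ \max_k H_k(p)\qquad\text{and}\qquad\min_{p\in\mathcal P}\ \sum_kH_k(p).\tag{2}$$

To see that classes cannot be skipped, take $n=2$, $C=1$, and the rank-one kernels generated by $(1,1)$ and $(1,-1)$. If all classes have labels $(1,1)$, a $1/8$-optimal minimax solution needs $p^1\ge4/5$. If one hidden class has labels $(1,-1)$ instead, it needs $p^2\ge7/16$. An algorithm must therefore inspect $\Omega(m)$ classes.

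The simplest high-accuracy approach applies a cutting plane method to (2) and trains the classes separately at each query. We call it **ML-MKL-Sep**. Below we reduce its cost of $mn^{\omega+o(1)}$ per query.

### 2.1 A Framework for Training All Classes Together

Fix $K=K(p)$. A *monotone complementarity problem* is given by $q\in\mathbb R^N$ and a matrix $M$ with $x^\top Mx\ge0$ for all $x$. It asks for $x\ge0$ with $\lambda=Mx+q\ge0$ and a small gap $x^\top\lambda$. Such a pair is *centered at level* $\nu>0$ if

$$x_i\lambda_i\ge\nu\ \text{ for all } i,\qquad x^\top\lambda\le40N\nu .$$

We say that $m$ such problems *share* $K$ if each has $N=\Theta(n)$, and a product with its $M$ or $M^\top$ takes $O(1)$ products with $K$ or $K^\top$ and $O(n)$ other operations.

The SVMs (1) share $K$. With $Q=\mathrm{diag}(y^k)K\,\mathrm{diag}(y^k)$, take

$$x=(\alpha,\zeta),\qquad \lambda=(Q\alpha-\mathbf 1+\zeta,\ C\mathbf 1-\alpha).\tag{3}$$

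Here $\zeta$ bounds the hinge losses. The gap equals the primal value $\frac12\alpha^\top Q\alpha+C\mathbf 1^\top\zeta$ minus the dual value in (1). For $Z=10(1+nC\kappa)$, the choice $\alpha=\frac C2\mathbf 1$, $\zeta=Z\mathbf 1$ has all products $x_i\lambda_i$ in $[0.45CZ,0.55CZ]$, so it is centered.

Consider one problem and a pair centered at level $\nu$. Define

$$D=\mathrm{diag}\big(\sqrt{x_i/\lambda_i}\big),\qquad v_i=\sqrt{x_i\lambda_i/\nu},\qquad J=(I+DMD)^{-1}.$$

For $u=(\xi,\sigma)\in\mathbb R^{2N}$, let

$$r=\xi+\sigma-2v,\qquad e(u)=\xi-v-Jr,\qquad g(u)=(\xi-e(u))^\top(\sigma+e(u)).$$

Let $\mathcal U=\{(\xi,\sigma)\ge0:\ \xi+\sigma\ge4\cdot\mathbf 1\}$. We call $u\in\mathcal U$ *acceptable* if $\|e(u)\|_\infty\le\frac12$ and $g(u)\le5N$.

**Proposition 1.** *There is $u^*\in\mathcal U$ with $e(u^*)=0$, $g(u^*)=4N$ and $\|u^*\|_1\le44N$. For any acceptable $u$, the following pair is centered at level $9\nu/16$:*

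$$x^+=\tfrac{\sqrt\nu}{2}D\,(v+\xi-e(u)),\qquad\lambda^+=\tfrac{\sqrt\nu}{2}D^{-1}(v+\sigma+e(u)).\tag{4}$$

The matrix $J$ differs from class to class, so we express it through products with $K$. In a *round of width $w$*, each class has $O(w)$ vectors multiplied by $K$ or $K^\top$ and performs $O(wn)$ further operations. All other work of a class is *private*. The notation $\tilde O$ hides powers of $\log n$.

**Proposition 2.** *Let $1\le t\le n$. After a set-up of $O(t)$ rounds of width $n/t$ and $t(n/t)^\omega n^{o(1)}$ private operations, a class can*

*(a) write down $J$, using $O(t)$ rounds of width $n$ and $O(1)$ private matrix products of shape $n\times(n/t)\times n$;*

*(b) multiply a vector by $J$ or $J^\top$, using $O(t)$ rounds of width $1$ and $\tilde O(n^2/t)$ private operations.*

**Proposition 3.** *An acceptable point can be found*

*(a) from the entries of $J$, with $\tilde O(n^2)$ expected operations;*

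*(b) with $\tilde O(\sqrt n)$ products of $J$ or $J^\top$ with a vector and $\tilde O(n^2)$ other operations.*

Algorithm 1 combines these steps. We refer to the cutting plane method that calls it at each query as **ML-MKL by Pooled Products**, or **ML-MKL-PP**.

---

**Algorithm 1** Training $m$ classes by pooled products

1. **Input:** $m$ problems that share $K$, a centered pair for each, an accuracy $\epsilon$, a depth $t$, and a mode (a) or (b).
2. **While** some gap exceeds $\epsilon$, do the following for all classes in lockstep.
   - Compute $D$ and $v$, and run the set-up of Proposition 2.
   - Find an acceptable point by Propositions 2 and 3 in the chosen mode.
   - Update the pair by Eq. (4) and set $\nu\leftarrow9\nu/16$.
3. **Output** the $m$ pairs.

Each round is served by rectangular matrix multiplication on the vectors of all the classes. A class that has finished a step submits zero vectors.

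---

### 2.2 Complexity Analysis

Let $\omega(1,1,\gamma)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^\gamma$ matrix. Then

$$\rho(\gamma)=\omega(1,1,\gamma)-\gamma$$

is the exponent of the cost per vector. The function $\rho$ is convex and nonincreasing, with $\rho(0)=2$, $\rho(1)=\omega-1$ and $\rho(\gamma)\to1$ as $\gamma\to\infty$ [11]. Define $\theta=\min(\theta_a,\theta_b)$, where

$$\theta_a(\mu)=\min_{0\le\tau\le1}\max\big\{1+\tau+\rho(1+\mu),\ \ 1-\tau+\rho(1-\tau)\big\},\tag{5}$$

$$\theta_b(\mu)=\min_{0\le\tau\le1}\max\big\{1+\rho(1+\mu-\tau),\ \ \tau+(1-\tau)\omega,\ \ \tfrac52-\tau,\ \ \tfrac12+\tau+\rho(\mu)\big\}.\tag{6}$$

**Theorem 1.** *Fix $\mu>0$ and let $m=\lceil n^\mu\rceil$. Suppose $m$ monotone complementarity problems share $K$, and each comes with a pair centered at a level at most $\nu_0$. With a suitable depth and mode, Algorithm 1 reduces all the gaps to $\epsilon$ in an expected number of operations*

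$$m\,n^{\theta(\mu)+o(1)}\log(2+n\nu_0/\epsilon).$$

*If $\omega>2$, then for every $\mu_0$ there is $\delta>0$ such that $\theta(\mu)\le\omega-\delta\mu$ for all $\mu\le\mu_0$. The factor $mn^{\theta(\mu)}$ is then at most $n^{\omega}m^{1-\delta}$. For any value of $\omega$, $\theta(\mu)\to2$ as $\mu\to\infty$.*

The saving thus survives any future improvement of $\omega$ short of $\omega=2$. For numerical values we use the bound

$$\rho(\gamma)\le1+\frac1{4\gamma}\qquad(\gamma\ge\tfrac12)\tag{7}$$

from the recent preprints [13, 14], which extend the bound $\omega\le9/4$ of [12]. Theorem 1 does not depend on these.

**Corollary 1.** *Given (7), $mn^{\theta(\mu)}\le n^{9/4}m^{15/16}$ for $0<\mu\le2$. Moreover $\theta(1)<2.152$, and $\theta(\mu)\le2+1/(4\mu)$ for $\mu\ge1/2$.*

**Corollary 2.** *For either problem in (2), ML-MKL-PP finds an $\epsilon$-optimal kernel combination, together with its $m$ classifiers, in*

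$$s\,\big(m\,n^{\theta(\mu)+o(1)}+sn^2+s^3\big)$$

*expected operations, up to factors polylogarithmic in $n,s,C,\kappa$ and $1/\epsilon$.*

## 3 Comparison with Baseline Methods

Table 1 lists the exponent of the cost per class. The first baseline is separate training. The second is $n$ pooled conjugate gradient steps, with exponent $1+\rho(\mu)$. It solves only one linear system per class, and we include it to show what lockstep execution alone achieves.

Table 1: Exponent of $n$ in the cost per class for $m=n^\mu$, computed from (7) and rounded up. The value of $\tau$ is in parentheses.

| $\mu$ | Separate | Pooled CG | Mode (a) | Mode (b) |
|---|---|---|---|---|
| 1/4 | 2.25 | 2.75 | **2.229** (0.029) | no gain |
| 1/2 | 2.25 | 2.5 | **2.215** (0.048) | no gain |
| 3/4 | 2.25 | 2.334 | 2.205 (0.062) | **2.176** (0.325) |
| 1 | 2.25 | 2.25 | 2.198 (0.072) | **2.152** (0.349) |
| 2 | 2.25 | 2.125 | 2.181 (0.097) | **2.097** (0.404) |

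Mode (a) is the one that gives a saving when there are few classes. Mode (b) takes over once rounds of width one become cheap.

Theorem 1 also covers SVMs on different subsets of the data, since a product with a principal submatrix of $K$ is a product with $K$. The $n$ SVMs of leave-one-out cross-validation can thus be trained to high accuracy with exponent $3.152$ in place of $3.25$.

It likewise covers linear programs with a common $O(n)\times O(n)$ constraint matrix and arbitrary objectives and right-hand sides. The self-dual embedding [21] of such a program is a skew-symmetric complementarity problem with a known centered pair. Its matrix consists of the constraint matrix, its transpose and $O(1)$ further rows and columns.

## 4 Conclusion and Future Work

Sharing a kernel lowers the best known cost of training each class. The exponent per class falls below $\omega$ as soon as there are polynomially many classes, unless $\omega=2$, and it tends to $2$.

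Two problems remain open. The first is to obtain a saving in bit complexity. The second is to reach the exponent $1+\rho(1+\mu)$ of a single round of width $n$, which would give roughly $n^{9/4}m^{3/4}$ for small $\mu$. We prove no lower bound on the cost per class.

# Supplementary Document

Unmarked norms are Euclidean or spectral, and $n$ exceeds an absolute constant. Symbols introduced in a proof are local to it.

## A. Proof of Proposition 1

Write $\tilde M=DMD$. In the coordinates $\xi=D^{-1}x'/\sqrt\nu$ and $\sigma=D\lambda'/\sqrt\nu$, the current pair is $(v,v)$, with $v\ge\mathbf 1$ and $\|v\|^2\le40N$. The equation $\lambda'=Mx'+q$ defines the affine space

$$\mathcal A=\{(\xi,\sigma):\ \sigma-v=\tilde M(\xi-v)\}=\{u:\ e(u)=0\}.$$

Since $I-J=\tilde MJ$, the point $(\xi-e,\sigma+e)=(v+Jr,\ v+(I-J)r)$ always lies in $\mathcal A$. For every $r$ we also have

$$\tfrac14\big(\|r\|^2-\|(2J-I)r\|^2\big)=(Jr)^\top(I-J)r=(Jr)^\top\tilde M(Jr)\ge0.\tag{8}$$

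In particular $\|2J-I\|\le1$.

A monotone problem with a strictly positive feasible pair has, for each $c>0$, exactly one positive feasible pair whose products all equal $c$ [19]. Let $u^*=(\xi^*,\sigma^*)\in\mathcal A$ be the one with $\xi_i^*\sigma_i^*=4$. Then $u^*\in\mathcal U$ and $g(u^*)=4N$. From $(\xi^*-v)^\top(\sigma^*-v)\ge0$ we get

$$\|u^*\|_1\le v^\top(\xi^*+\sigma^*)\le4N+\|v\|^2\le44N.$$

Now let $u$ be acceptable. The pair (4) is the midpoint of $(v,v)$ and $(\xi-e,\sigma+e)$, so it lies in $\mathcal A$. Its entries are at least $\frac12(\frac12+\xi_i)$ and $\frac12(\frac12+\sigma_i)$. They are therefore positive, with products at least $\frac14(\frac14+2)=\frac9{16}$. The function $\xi^\top\sigma$ is convex on $\mathcal A$, so the gap at the midpoint is at most $\frac12(40N+5N)=40N\cdot\frac9{16}$. ∎

## B. Proof of Proposition 2

The matrix $B=(I+\tilde M)^\top(I+\tilde M)$ is positive definite, and $J=B^{-1}(I+\tilde M)^\top$. It suffices to prove the claims for $B^{-1}$. Let $b=\lceil N/t\rceil$ and pad $B$ with an identity block to size $tb$. Let $U$ be the $tb\times b$ matrix made of $t$ copies of $I_b$. Define

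$$\Gamma=\mathrm{diag}(\gamma_1I_b,\dots,\gamma_tI_b),\qquad P=\Gamma B\Gamma,\qquad V=[U,PU,\dots,P^{t-1}U].$$

We use two results of [9].

- *Theorem 2.1.* If the leading minors of $B$ of orders $b,2b,\dots,tb$ are nonzero, then $\det V$ is a nonzero polynomial in $\gamma_1,\dots,\gamma_t$.
- *Formula (A.4) and Proposition A.1.* The inverse of a nonsingular block Hankel matrix with $t\times t$ blocks of size $b$ equals $X_1Y_1-X_2Y_2$, with $X_i$ block Hankel and $Y_i$ block Toeplitz. Their defining blocks can be computed in $tb^\omega(tb)^{o(1)}$ operations.

**Set-up.** Draw the $\gamma_i$ uniformly from $[1,2]$. Then $V$ is invertible with probability one. The matrix $\mathcal H=V^\top PV$ is block Hankel, with blocks $U^\top P^{i+j+1}U$ for $0\le i,j<t$, and

$$B^{-1}=\Gamma V\mathcal H^{-1}V^\top\Gamma .$$

Multiplying a vector by $U$ or $U^\top$ costs $O(n)$, so $O(t)$ rounds of width $b$ produce the blocks of $\mathcal H$. We then compute the $X_i$ and $Y_i$.

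For a matrix $Z$ with $w$ columns and block rows $Z_0,\dots,Z_{t-1}$, Horner's rule

$$VZ=UZ_0+P\big(UZ_1+P(UZ_2+\cdots)\big)$$

takes $O(t)$ rounds of width $w$. So does $V^\top Z=(U^\top P^iZ)_{i<t}$.

**Part (a).** Let $X=(x_{i+j})$ be block Hankel and $Y=(y_{j-i})$ block Toeplitz. Then $(XY)_{ij}=\sum_{l<t}x_{i+l}\,y_{j-l}$. One product of shape $2tb\times b\times2tb$ gives the table of all the blocks $x_{i'}y_{j'}$. Each $(XY)_{ij}$ is a sum of consecutive entries on the antidiagonal $i'+j'=i+j$ of this table. Prefix sums therefore give $XY$ in $O(n^2)$ more operations.

Doing this twice gives $\mathcal H^{-1}$ explicitly. As $\mathcal H$ is symmetric, two Horner passes of width $tb$ give $V\mathcal H^{-1}V^\top=V(V\mathcal H^{-1})^\top$.

**Part (b).** Apply $V^\top$ and $V$ in rounds of width one. Each $X_i$ and $Y_i$ consists of $b^2$ interleaved scalar Hankel or Toeplitz matrices of order $t$. The FFT applies it in $\tilde O(tb^2)=\tilde O(n^2/t)$ operations. ∎

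## C. Proof of Proposition 3(a)

Let $f(a)=\sqrt{a^2+4}-2$, applied coordinatewise. We use the following result.

*Theorem 2.2 of [8].* Let $G\in\mathbb R^{d\times d}$ and $c\in\mathbb R^d$ satisfy $\|G\|\le1$ and $\|c\|\le d$. Suppose $a=Gf(a)+c$ has a unique solution, and that its $\ell_1$ norm is at most $d$. Then in expected time $O(d^2\log^4d)$ one can find $\hat a$ with $\|\hat a-Gf(\hat a)-c\|\le d^{-5}$ and $\|\hat a\|\le512d$.

The map $u(a)=(f(a)+2\cdot\mathbf 1+a,\ f(a)+2\cdot\mathbf 1-a)$ is a bijection from $\mathbb R^N$ onto the positive pairs with all products equal to $4$. These pairs lie in $\mathcal U$. Substitution gives

$$e(u(a))=a-Gf(a)-c,\qquad G=2J-I,\quad c=G(2\cdot\mathbf 1-v).$$

Here $\|G\|\le1$ and $\|c\|\le9\sqrt N$. By Section A the unique zero is $(\xi^*-\sigma^*)/2$, whose $\ell_1$ norm is at most $22N$.

Pad $G$ and $c$ with zeros to dimension $d=22N$, apply the theorem, and discard the extra coordinates. The point $u(\hat a)$ has $\|e\|\le d^{-5}$ and $g=4N+2\hat a^\top e-\|e\|^2\le5N$. It is acceptable. ∎

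## D. Proof of Proposition 3(b)

Call a set *simple* if it is a Cartesian product of nonempty polyhedra, each in at most two coordinates and with $O(1)$ constraints. A separable strictly convex quadratic can be minimized over a simple set in linear time. A matrix $A$ is *monotone* if $z^\top Az\ge0$ for all $z$.

The first lemma solves a strongly monotone problem while using each part of the matrix only as often as its own norm requires.

**Lemma 1.** *Let $\mathcal Z\subseteq\mathbb R^d$ be simple. Let $A=\sum_{\beta=1}^BA_\beta$ be monotone, with $\|A_\beta\|\le L_\beta$ for powers of two $L_\beta\ge1$. Let $z^\dagger\in\mathcal Z$ satisfy $\langle z^\dagger+Az^\dagger+c,\ z-z^\dagger\rangle\ge0$ for all $z\in\mathcal Z$. From any $z_0\in\mathbb R^d$ one can compute $\hat z\in\mathcal Z$ with $\|\hat z-z^\dagger\|\le\frac12\|z_0-z^\dagger\|$. This takes $O(BL_\beta)$ products with each $A_\beta$ and $O(B^2d\max_\beta L_\beta)$ other operations.*

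*Proof.* Let $\chi\in[4B,8B]$ be a power of two and $T=\chi\max_\beta L_\beta$. For each $\beta$, split the steps $1,\dots,T$ into $\chi L_\beta$ consecutive periods of equal length. Let $\bar z^\beta_l$ be the mean of the iterates in period $l$, with $\bar z_0^\beta=\bar z_{-1}^\beta=z_0$. At step $t$, let $l=l(\beta,t)$ be the current period of $\beta$, and set

$$z_t=\arg\min_{z\in\mathcal Z}\ \tfrac12\|z\|^2+\langle c,z\rangle+\sum_\beta\Big[\langle A_\beta(2\bar z^\beta_{l-1}-\bar z^\beta_{l-2}),z\rangle+L_\beta\|z-\bar z^\beta_{l-1}\|^2\Big].$$

Return the mean of $z_1,\dots,z_T$. Each $A_\beta$ is applied once per period, so the cost is as stated.

Write $\pi_t=z_t-z^\dagger$ and $\bar\pi^\beta_l=\bar z^\beta_l-z^\dagger$. Combine the optimality conditions of $z_t$ and $z^\dagger$, and subtract $\langle A\pi_t,\pi_t\rangle\ge0$. This gives

$$\|\pi_t\|^2+\sum_\beta\Big[\langle A_\beta(2\bar\pi^\beta_{l-1}-\bar\pi^\beta_{l-2}-\pi_t),\pi_t\rangle+2L_\beta\langle\pi_t-\bar\pi^\beta_{l-1},\pi_t\rangle\Big]\le0.\tag{9}$$

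Fix $\beta$ and drop the superscript. Put $\delta_l=\bar\pi_l-\bar\pi_{l-1}$, so that $\delta_0=0$. The bracket is convex in $\pi_t$, because $\|A_\beta\|\le L_\beta$. By Jensen's inequality, its mean over period $l$ is at least

$$\langle A_\beta(\delta_{l-1}-\delta_l),\bar\pi_l\rangle+L_\beta\big(\|\bar\pi_l\|^2-\|\bar\pi_{l-1}\|^2+\|\delta_l\|^2\big).$$

Summed over the $k=\chi L_\beta$ periods, the first terms give

$$\sum_l\langle A_\beta\delta_{l-1},\delta_l\rangle-\langle A_\beta\delta_k,\bar\pi_k\rangle\ \ge\ -L_\beta\sum_l\|\delta_l\|^2-\tfrac12L_\beta\|\bar\pi_k\|^2 .$$

The period means therefore sum to at least $-L_\beta\|\pi_0\|^2$. Each period has length $T/(\chi L_\beta)$, so summing (9) over $t$ gives

$$\sum_t\|\pi_t\|^2\le\frac{BT}{\chi}\|\pi_0\|^2\le\frac T4\|\pi_0\|^2.$$

Convexity of the squared norm finishes the proof. ∎

The second lemma uses proximal centers on many time scales. They ensure that few coordinates ever become large, and the rows and columns of those coordinates can be stored.

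**Lemma 2.** *Let $R\ge d$ be sufficiently large and $\mathcal Z\subseteq\mathbb R^d$ simple, and write $\mathcal Z_R=\{z\in\mathcal Z:\|z\|_1\le R\}$. Let $F(z)=Sz+c$, with $S$ monotone, $\|S\|\le2$ and $\|c\|\le R$. Suppose some $z^\circ\in\mathcal Z_R$ satisfies $\langle F(z),z-z^\circ\rangle\ge-R$ for all $z\in\mathcal Z$. Then one can compute points $z_t\in\mathcal Z$ and weights $\Delta_t>0$ with $\sum_t\Delta_t=1$ such that*

$$\sum_t\Delta_t\langle F(z_t),z_t-z\rangle\le R/134\qquad\text{for all }z\in\mathcal Z_R.$$

*This takes $\tilde O(\sqrt R)$ products with $S$ or $S^\top$ and $\tilde O(R^2)$ other operations.*

*Proof.* Let $h=2^{\ell-1}$ be the least power of two with $h\ge\sqrt R$, and let $\Lambda=938\ell^2$. We keep centers $a_0,\dots,a_{\ell-1}\in\mathbb R^d$, initially zero, and scales $w_1,\dots,w_d$, initially $h$. Let $W=\mathrm{diag}(w)$. Step $t$ has three parts.

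1. For $G(z)=\Lambda F(z)+W^{-1}\sum_j2^j(z-a_j)$, find $z_t\in\mathcal Z$ with
$$\langle G(z_t),z_t-z\rangle\le1\qquad\text{for all }z\in\mathcal Z_R.\tag{10}$$
2. Put $\varepsilon_j=z_t-a_j$ and replace each $a_j$ by $a_j^+=a_j+2^j\Delta_t\varepsilon_j$. Here $\Delta_t$ is as large as possible subject to $\Delta_t\le1/h$, $\sum_{t'\le t}\Delta_{t'}\le1$, and $|a^+_{j,i}|\le w_i$ for all $i,j$.
3. Double every $w_i$ for which $|a_{j,i}^+|=w_i$ for some $j$.

We stop when the $\Delta_t$ sum to one. Call a coordinate *heavy* once its scale has been doubled.

**The basic inequality.** Consider an initial run of steps, all executed with scales at most $R^2$. Each $w_i$ then takes at most $3\ell$ values. Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be defined by the matrix $W^{-1}$ of step $t$. With $\beta=2^j\Delta_t\le1$,

$$\beta\langle\varepsilon_j,z-z_t\rangle_t=\langle a_j^+-a_j,z\rangle_t-\tfrac12\big(\|a_j^+\|_t^2-\|a_j\|_t^2\big)-\big(\beta-\tfrac12\beta^2\big)\|\varepsilon_j\|_t^2.$$

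Sum this over $t$ and $j$. While $w_i$ is constant, the net change of $a_{j,i}/w_i$ is at most $2$ in absolute value. The first terms therefore contribute at most $6\ell^2\|z\|_1$. The second terms contribute at most zero, since the centers start at zero and the scales only grow. Define

$$\mathcal E_i=\sum_t\Delta_t\sum_j2^j\varepsilon_{j,i}^2/w_i,$$

where each summand uses the values at step $t$. Since $\beta-\beta^2/2\ge\beta/2$, condition (10) gives, for all $z\in\mathcal Z_R$,

$$\Lambda\sum_t\Delta_t\langle F(z_t),z_t-z\rangle+\tfrac12\sum_i\mathcal E_i\le6\ell^2R+1\le7\ell^2R.\tag{11}$$

Taking $z=z^\circ$ shows that $\sum_i\mathcal E_i\le1890\,\ell^2R$.

**Few coordinates are heavy.** Fix a coordinate and omit its index. For $j\ge1$ let $d_j=a_j-a_{j-1}=\varepsilon_{j-1}-\varepsilon_j$. With $\beta=2^j\Delta_t$, one step changes $d_j^2$ by

$$\beta\big(\varepsilon_j-\tfrac12\varepsilon_{j-1}\big)\big((2-\tfrac\beta2)\varepsilon_{j-1}-(2-\beta)\varepsilon_j\big)\le4\beta\big(\varepsilon_j^2+\varepsilon_{j-1}^2\big).$$

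Also $a_0^2=(\sum_t\Delta_t\varepsilon_0)^2\le\sum_t\Delta_t\varepsilon_0^2$. Adding these bounds,

$$a_0^2+\sum_{j\ge1}d_j^2\le12\sum_t\Delta_t\sum_j2^j\varepsilon_j^2\le12\,w\,\mathcal E,$$

where $w$ is the scale used in the latest step. By Cauchy–Schwarz, every $a_j^2\le12\ell w\mathcal E$.

When $w$ is about to be doubled, some $a_j^2$ equals $w^2$. The new scale is then at most $24\ell\mathcal E$. Since $\mathcal E$ never decreases,

$$\sum_{i\text{ heavy}}w_i\le24\ell\sum_i\mathcal E_i=O(\ell^3R).\tag{12}$$

For large $R$ this is below $R^2$, so by induction (11) and (12) hold throughout. By (12) there are $\tilde O(R/h)=\tilde O(\sqrt R)$ doublings. Every step but the last either doubles a scale or has $\Delta_t=1/h$, so there are $\tilde O(\sqrt R)$ steps. At termination, dividing (11) by $\Lambda$ gives the inequality of the lemma.

**Implementing (10).** The map $G$ is $R^{-2}$-strongly monotone. Its Lipschitz constant and $\|G(z^\circ)\|$ are $R^{O(1)}$. The exact solution $z^\dagger$ of its variational inequality on $\mathcal Z$ therefore has $\|z^\dagger\|,\|G(z^\dagger)\|\le R^{O(1)}$. Moreover,

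$$\langle G(z_t),z_t-z\rangle\le\|G(z_t)-G(z^\dagger)\|\,\|z_t-z\|+\|G(z^\dagger)\|\,\|z_t-z^\dagger\|.$$

So (10) holds for any $z_t\in\mathcal Z$ within a distance $R^{-O(1)}$ of $z^\dagger$.

In the variables $W^{-1/2}z$, the problem has the form of Lemma 1 with

$$A=\frac{\Lambda}{2h-1}W^{1/2}SW^{1/2}.$$

We apply that lemma $O(\log R)$ times, starting from zero. Split $A$ into $O(\ell^2)$ blocks according to the scale $w$ of the row and the scale $w'$ of the column. Block $(w,w')$ has norm at most $2\Lambda\sqrt{ww'}/h$, so it is applied $\tilde O(\sqrt{ww'}/h)$ times per step.

When a coordinate first becomes heavy, we compute and store its row and column of $S$. This takes $\tilde O(\sqrt R)$ products in total. By (12), there are $\tilde O(R/w)$ coordinates of each scale $w>h$. The costs per step are then as follows.

- If $w=w'=h$, we apply the block through $S$ itself, using $\tilde O(1)$ products.
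- If $w>w'=h$, the block is stored and has $\tilde O(R^2/w)$ entries. Its cost is $\tilde O(R^2/\sqrt{wh})\le\tilde O(R^2/h)$. The transposed case is the same.
- If $w,w'>h$, the block is stored and has $\tilde O(R^2/(ww'))$ entries. Its cost is $\tilde O(R^2/h^2)$.
- The other operations of Lemma 1 number $\tilde O(d\max_iw_i/h)\le\tilde O(R^2/h)$.

Multiplying by the $\tilde O(\sqrt R)$ steps proves the lemma. ∎

**Proof of Proposition 3(b).** We have $g(u)=\|v\|^2+v^\top r+(Jr)^\top(I-J)r$. By (8), $g$ is a convex quadratic with Hessian at most $I$. On $\mathcal U$ it satisfies $g\ge-\|v\|^2\ge-40N$.

The linear part of $e$ is $E=[\,I-J,\ -J\,]$. It has $\|E\|\le1$, because $\|E^\top\eta\|^2=\frac12(\|\eta\|^2+\|(2J-I)^\top\eta\|^2)$.

Take $\mathcal Z=\mathcal U\times\mathbb R^N$, $R=134N$ and

$$F(u,\eta)=\big(\nabla g(u)+E^\top\eta,\ -e(u)\big).$$

The linear part $S$ of $F$ is monotone with $\|S\|\le2$, and $\|F(0)\|=O(\sqrt N)$. A product with $S$ or $S^\top$ takes $O(1)$ products with $J$ or $J^\top$. Since $e(u^*)=0$, for $z=(u,\eta)$ and any $\eta'$ we have

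$$\langle F(z),z-(u^*,\eta')\rangle=\langle\nabla g(u),u-u^*\rangle+\eta'^\top e(u)\ge g(u)-4N+\eta'^\top e(u).$$

With $\eta'=0$ the right side is at least $-44N$, so Lemma 2 applies with $z^\circ=(u^*,0)$.

Let $\bar u=\sum_t\Delta_tu_t\in\mathcal U$. For every $\eta'$ with $\|\eta'\|_1\le90N$, the point $(u^*,\eta')$ lies in $\mathcal Z_R$. Lemma 2 and convexity then give

$$g(\bar u)-4N+\eta'^\top e(\bar u)\le N.$$

Taking $\eta'=0$ gives $g(\bar u)\le5N$. Maximizing over $\eta'$ and using $g(\bar u)\ge-40N$ gives $90N\|e(\bar u)\|_\infty\le45N$. So $\bar u$ is acceptable. ∎

## E. Proof of Theorem 1

By Proposition 1 there are $O(\log(2+n\nu_0/\epsilon))$ iterations. Let $t=\lceil n^\tau\rceil$. A round of width $n^\gamma$ multiplies $K$ by $O(n^{\gamma+\mu})$ vectors, so it costs $n^{\gamma+\rho(\gamma+\mu)+o(1)}$ per class. We count the exponents per class and per iteration.

**Mode (a).** All rounds have width $O(n)$, so together they have exponent $\tau+1+\rho(1+\mu)$. The private rectangular products have exponent $\omega(1,1-\tau,1)=1-\tau+\rho(1-\tau)$. This dominates Proposition 3(a). It also dominates the private part of the set-up, because

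$$\tau+(1-\tau)\omega\le\omega-\tau\le1-\tau+\rho(1-\tau).$$

This proves the bound with (5).

**Mode (b).** The set-up gives the first two terms of (6). The $\tilde O(\sqrt n)$ uses of Proposition 2(b) give the last two. The remaining $\tilde O(n^2)$ operations are dominated by the first term.

**The saving.** Suppose $\omega>2$. Then $\rho(1)>1=\lim_{\gamma\to\infty}\rho(\gamma)$, so there is $\mu_1\ge\mu_0$ with $\rho(1+\mu_1)<\rho(1)$. Let $c=(\rho(1)-\rho(1+\mu_1))/\mu_1>0$. For $\mu\le\mu_0$, convexity gives

$$\rho(1+\mu)\le\omega-1-c\mu,\qquad\rho(1-\tau)\le2\tau+(1-\tau)(\omega-1).$$

The two terms of (5) are therefore at most $\omega+\tau-c\mu$ and $\omega-\tau(\omega-2)$. The choice $\tau=c\mu/(\omega-1)\le1$ gives

$$\theta(\mu)\le\omega-\frac{c(\omega-2)}{\omega-1}\,\mu.$$

**The limit.** Taking $\tau=\frac12$ in (6) and using $\omega\le3$ gives $2\le\theta(\mu)\le1+\rho(\mu)$. The right side tends to $2$. ∎

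## F. Proofs of the Corollaries

**Corollary 1.** We show that $\theta(\mu)\le\frac94-\frac\mu{16}$ for $\mu\le2$.

For $\mu\le0.6$, take $\tau=\mu/11$ in (5). By (7), the two terms fall below $9/4$ by at least

$$\frac{\mu}{4(1+\mu)}-\tau\ge0.065\mu\qquad\text{and}\qquad\tau-\frac{\tau}{4(1-\tau)}\ge0.066\mu .$$

For $0.6\le\mu\le2$, take $\tau=\frac14+\frac\mu{16}$ in (6). The second term is at most $2$, and the third equals $\frac94-\frac\mu{16}$. The first and fourth terms meet the bound if

$$\Big(\frac34+\frac{15\mu}{16}\Big)\Big(1-\frac\mu4\Big)\ge1\qquad\text{and}\qquad\frac\mu8+\frac1{4\mu}\le\frac12 .$$

Both inequalities hold at the endpoints. The first left side is concave and the second is convex, so both hold on the interval.

The remaining claims follow from $\tau=0.349$ at $\mu=1$ in (6), and from $\theta(\mu)\le1+\rho(\mu)$. ∎

**Corollary 2.** Let $A(p)$ be either objective in (2), with minimum $A^*$. It is convex and lies in $[0,mnC]$. Put $\epsilon'=\epsilon/3$, which we may assume is at most $mnC$.

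At a query $p\in\mathcal P$, form $K(p)$ and solve the problems (3) to gap $\epsilon'/m$ by Theorem 1. Freezing $\alpha$ in (1) gives an affine minorant of each $H_k$. Take the one that is largest at $p$ for the minimax problem, and their sum for the other problem. This is an affine function $\phi_p\le A$, and the classifiers found have objective at most $\phi_p(p)+\epsilon'$. In particular $A(p)\le\phi_p(p)+\epsilon'$.

The coefficients of $\phi_p$ cost $O(mn^2+sn^2)$. Up to a factor $-\frac12$, they are the inner products of the $K^a$ with one sum of matrices $(\alpha^k\circ y^k)(\alpha^k\circ y^k)^\top$.

Vaidya's method [20] takes a separation oracle for a convex subset of $[0,1]^{s-1}$ that contains a ball of radius $\varrho$. It queries a point of the subset within $O(s\log(s/\varrho))$ steps, using $O(s^3)$ operations per step. We apply it to

$$\mathcal T=\{p\in\mathcal P:\ A(p)\le A^*+\epsilon'\}.$$

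By convexity, $\mathcal T$ contains a copy of $\mathcal P$ scaled by $\epsilon'/(mnC)$. It therefore contains a ball of radius $\epsilon'/(2smnC)$.

A query outside $\mathcal P$ is cut by a violated constraint. A query $p\in\mathcal P$ is cut by $\{p':\phi_p(p')\le\phi_p(p)\}$, and we stop if $\phi_p$ is constant. If $A(p)>A^*+2\epsilon'$, then $\phi_p(p')<\phi_p(p)$ for all $p'\in\mathcal T$, so this cut separates $p$ from $\mathcal T$.

Some query within the step budget therefore has $A(p)\le A^*+2\epsilon'$. We return the query with the least value of $\phi_p(p)$. Its classifiers have objective at most $A^*+3\epsilon'=A^*+\epsilon$. ∎
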